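# A Short Proof of the Gumbel Certification Rate: Fitted Races, Staircases, and Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler with correct marginals can still share its randomness incorrectly between two inputs. Anonymous (2026) determined the cost of certifying that the joint law at two targets is within total variation ρ of the shared Gumbel law. For exact marginals, a fixed alphabet of at least four labels, distinct targets bounded away from zero, small ρ, and failure probability $\delta\le1/4$, the cost has order $\log(1/\delta)[\rho^{-1}+D\rho^{-4/3}]$. Here $D$ is the span of the interior log-ratios of the targets. We give a shorter, self-contained proof of the full result, including the lower bound under adaptive stopping and the deterministic call cap on a finite pool of full-support inputs. Our verifier fits a noise vector to each seed by bisection, stops once the few comparisons it needs are settled, and checks the fit at the targets and one random input. This removes the quadrature, gates, and audit corrections of the original proof. The lower bound uses a box in Gumbel coordinates and a reflection.

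## 1 Introduction

A Gumbel sampler answers every input from one hidden noise vector. An arbitrary sampler with the same marginals need not have such a vector, and its answers on a single seed may be mutually inconsistent. A verifier must remain valid for these samplers while exploiting the noise vector when it does exist.

We consider the certification problem of Anonymous (2026). The verifier queries reusable hidden seeds and bounds the distance between the sampler's joint law at two targets and the Gumbel joint law. Theorem 4.1 of that paper gives the optimal cost for exact marginals, fixed $n\ge4$, distinct targets bounded away from zero, and small error. Most of its proof constructs an affine statistic of many outputs and then evaluates it without bias, with small variance, and with few calls.

We avoid evaluating that statistic. Bisection assigns a noise vector to every seed of every sampler. If the race run on this vector rarely disagrees with the sampler, then its marginals are nearly correct, and so is the mean of the affine statistic. The verifier needs only to look for disagreements and to count one rare event. The proof has three components.

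- **Staircases.** Outside a thin corner, a target event is a signed average of single-input events. A randomly shifted grid shows this exactly.
- **Spot checks.** Bisection is stopped as soon as the current check is decided, so each seed costs a constant expected number of calls under the reference. The statistical analysis uses Markov's inequality, Chebyshev's inequality, and a majority vote.
- **Reflection.** The hard alternative perturbs the noise density on a box. Reflecting one coordinate bounds its marginal error at every input.

**Relation to existing work.** The rate theorem is due to Anonymous (2026), whose proof is the only earlier one we know. We keep several of its ideas: slicing target events along ratio gaps, a product-shaped remainder, bisection of log-ratios, and a checkerboard alternative with a repair branch. Our staircase is another derivation of its two-block integral, and our lower bound is a streamlined form of its construction. The main change is the test. No lemma of that paper is assumed.

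The other tools are classical. Checking a program against an object reconstructed from its own answers comes from self-testing (Blum et al., 1993), and Ergün et al. (2000) use binary search to spot-check sortedness. Revealing digits only until a comparison is decided is standard in exact simulation (Knuth & Yao, 1976). The shifted grid is subtractive dither (Roberts, 1962; Lipshitz et al., 1992). The description of diagonal target events appears in Moulton & Jiang (2018), and the sequential lower bound is Wald's (1945).

## 2 Model and race coordinates

A sampler is a jointly measurable map $X_w=F(w,U)\in[n]$, where $w$ is a probability vector on $[n]$ and $U$ is a hidden seed. Its *marginal error* is $\sup_w\mathrm{TV}(\mathcal L(X_w),w)$. It is *exact* if this error is zero. Unless stated otherwise, the allowed samplers are the exact ones.

The reference has independent unit exponentials $E_1,\dots,E_n$ as its seed. With $\xi_l=-\log E_l$, it returns
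$$G_w(\xi)=\arg\max_l\, w_le^{\xi_l},$$
with ties broken by label order. It is exact. We write $\varphi$ for the density of $\xi$ on $\mathbb R^n$. Each coordinate has density at most one.

For full-support targets $p,q$, put $g=\mathcal L(G_p,G_q)$ and $d(F)=\mathrm{TV}(\mathcal L(X_p,X_q),g)$. A certificate reports $\widehat B\in[0,1]$. It is *honest* and *reference-complete* if, respectively,
$$\Pr_F\{d(F)\le\widehat B\}\ge1-\delta\ \text{ for every allowed }F,\qquad \Pr_G\{\widehat B\le\rho\}\ge1-\delta .$$
It may use private coins, open independent seeds, return to earlier seeds, choose inputs adaptively, and stop at any time. A run that never stops is assigned the report 1.

The three resources are expected opened seeds under the reference, expected calls under the reference, and a cap on calls valid for all samplers and coins. A seed counts as opened at its first call, so each resource is at most the next.

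Relabel so that the numbers $\lambda_l=\log(q_l/p_l)$ are nondecreasing, and set
$$D=\lambda_{n-1}-\lambda_2,\qquad x_l=\xi_l+\log p_l,\qquad y_l=\xi_l+\log q_l=x_l+\lambda_l .$$
The *cell* $S_{ij}=\{G_p=i,\ G_q=j\}$ is the set where $x_i$ is the largest $x_l$ and $y_j$ is the largest $y_l$. Identities between sets or functions of $\xi$ are understood up to Lebesgue-null sets. On $S_{ij}$ with $i\ne j$,
$$\lambda_i=y_i-x_i<y_j-x_i<y_j-x_j=\lambda_j. \tag{1}$$
In particular, $g_{ij}=0$ for $i>j$.

## 3 The optimal rate for seeds and calls

**Theorem 3.1 (Uniform rate; Anonymous, 2026).** *Let $n\ge4$ and $0<\delta\le1/4$, assume exact marginals, and put*
$$\Psi=\log(1/\delta)\,[\rho^{-1}+D\rho^{-4/3}].$$

*(a) For all full-support $p,q$ and $0<\rho<1$, some honest, reference-complete certificate makes at most $C_n\Psi$ calls under every sampler and coin outcome. Its queries lie in a finite set of full-support inputs chosen before sampling.*

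*(b) Let $0<\eta<1/n$. If $p\ne q$, all $p_l,q_l\ge\eta$, and $0<\rho\le\eta^2/3$, then every honest, reference-complete certificate opens at least $c_{n,\eta}\Psi$ seeds in expectation under the reference.*

*Under the hypotheses of (b), all three optimal resources therefore have order $\Psi$.*

When $p=q$, every exact sampler has $X_p=X_q\sim p$, so the report 0 needs no calls. Appendix A contains the whole proof of Theorem 3.1. We describe its two main steps here.

### 3.1 The corner behind the exponent

Call a set $\{G_w=l\}$ with full-support $w$ an *$l$-orthant*. Its reference probability is $w_l$. For every width $h>0$, Lemma A.4 writes the indicator of a cell as a sum of two terms. The first is a signed combination of orthants with coefficient mass $m=O_n(1+D/h)$. The second is the average indicator of a corner, where both target races are won by margins below $h$. The corner has reference probability $O_n(Dh^2)$.

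To control the first term to accuracy ρ, we rule out a disagreement rate of order $\rho/m$. To control the second, we estimate a small Bernoulli mean. At constant confidence, the number of seeds has order
$$\frac{1+D/h}{\rho}+\frac{Dh^2}{\rho^2},$$
and $h=\rho^{1/3}$ gives the stated rate. The lower bound hides a perturbation in a corner of the same size.

### 3.2 Spot checks at constant cost

Fitting the noise vector to high precision would take logarithmically many calls per seed. Each check, however, depends on only $O(n^2)$ comparisons between its coordinates. Under the reference, these are settled after $O_n(1)$ bisection steps on average.

The random check input affects when bisection stops, but it does not affect which queries bisection makes. Every check therefore refers to the same fitted vector, even for an inconsistent sampler. This is why early stopping preserves honesty.

## 4 Marginal uncertainty

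The same lemmas, with a different width, handle small marginal errors. This extension is not used in the proof of Theorem 3.1.

**Theorem 4.1 (Small known tolerance).** *Assume the conditions on $n,\delta,\eta,p,q,\rho$ in Theorem 3.1(b). Allow all samplers with marginal error at most a known $\tau\le\rho/(96n^3)$. Then all three optimal resources have order*
$$\Theta_{n,\eta}\Big(\log(1/\delta)\,[\rho^{-1}+D\rho^{-4/3}+D^3\tau^2\rho^{-4}]\Big).$$
*The lower bound holds even if the two target marginals are promised to be exact.*

For a fixed pair with $D>0$, the order at the largest permitted τ is $\rho^{-2}\log(1/\delta)$. Increasing τ cannot lower the cost, and direct estimation of the target table attains this order without any promise. We thus recover the fixed-pair transition of Anonymous (2026, Theorem 5.1).

## 5 Discussion

The table lists the steps of the original proof that are replaced. Section numbers refer to Anonymous (2026).

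| Original step | Replacement |
|---|---|
| Quotient density, slab count, target-preserving repair (B.3) | A box, a reflection, and unconstrained repair |
| Four-cycle reduction and anchor path (B.4) | Direct slicing of one cell |
| Two-block integral and midpoint quadrature (B.5) | A randomly shifted staircase |
| Cancelling groups, unbiased corrections, gates (B.6–B.8) | Early-stopped bisection and a spot check |
| Empirical Bernstein bounds and a pilot-count tail bound (B.9) | Chebyshev, Markov, and a majority vote |

Our certificate reports only ρ or 1, which is all the theorem requires. The original certificate also gives a data-dependent numerical bound. We obtain the finite pool by continuity and do not estimate its size. We do not address the finite-family classification or the critical-tolerance results of that paper.

**AI use statement.** This paper was written by a language model. Its proofs have not been machine-checked.

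## A Proofs of the uniform rates

Sections A.1–A.2 prove the lower bound of Theorem 3.1, and Sections A.3–A.5 prove the upper bound. Section A.6 proves Theorem 4.1.

### A.1 Sequential comparison and marginal repair

Let $T$ be the number of seeds opened by an honest, reference-complete certificate.

**Lemma A.1 (Wald's bound).** *Suppose one response map gives the reference under a seed law $P$, and an allowed sampler with $d(F)>\rho$ under a seed law $Q$. Then*
$$\mathbb E_GT\ge\frac{\log(1/\delta)}{4\,\mathrm{KL}(P\|Q)} .$$

*Proof.* We may assume that $\mathbb E_GT$ and the divergence are finite. List the seeds $U_1,U_2,\dots$ in order of opening, and put $L=\sum_{k\le T}\log\frac{dP}{dQ}(U_k)$. The event $\{T\ge k\}$ depends only on the coins and the earlier seeds. Hence $\mathbb E_PL=\mathbb E_GT\cdot\mathrm{KL}(P\|Q)$.

Let $A$ be $\{\widehat B\le\rho\}$ or its complement. The event $A\cap\{T=k\}$ depends only on the coins and the first $k$ seeds. Changing measure for each $k$ gives $\mathbb E_P[e^{-L}\mathbf 1_A]\le Q(A)$. By Jensen's inequality, $\mathbb E_P[L\mathbf 1_A]\ge P(A)\log(P(A)/Q(A))$.

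Add the two cases. Since $P\{\widehat B\le\rho\}\ge1-\delta$ and $Q\{\widehat B\le\rho\}\le\delta\le1/4$,
$$\mathbb E_PL\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac14\log\frac1\delta.\qquad\square$$

For a density $\psi$ on $\mathbb R^n$, let $w^\psi$ be the law of $G_w(\xi)$ when $\xi\sim\psi$.

**Lemma A.2 (Repair).** *Let $\beta>0$, and suppose $w^\psi_l\le(1+\beta)w_l$ for all $w,l$. Define a sampler as follows. With probability $1/(1+\beta)$, a seed runs the race with $\xi\sim\psi$. Otherwise it answers each $w$ by inverse-CDF sampling from*
$$\frac{(1+\beta)w-w^\psi}{\beta},$$
*using one uniform variable at $p$ and an independent one at all other inputs. This sampler is exact. It shares a response map with the reference, and the two seed laws satisfy $\mathrm{KL}(P\|Q)\le\beta+\mathrm{KL}(\varphi\|\psi)$.*

*Proof.* The displayed vector is a probability vector, measurable in $w$, and the two branches average to $w$. Take the seed to consist of the branch bit, $\xi$, and the two uniforms, all independent. The reference is obtained by always choosing the first branch and drawing $\xi\sim\varphi$. The divergence is then $\log(1+\beta)+\mathrm{KL}(\varphi\|\psi)$. □

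### A.2 A checkerboard and its reflections

**Lemma A.3 (Checkerboard).** *Suppose all $p_l,q_l\ge\eta$. There is $B=B(n,\eta)\ge3$ with the following property. If $D\ge2B\rho^{1/3}$ and $\rho^{1/3}\le h\le D/3$, then some density $\psi$ satisfies $p^\psi=p$, $q^\psi=q$, and*
$$\int_{S_{1n}}\psi=g_{1n}+2\rho,\qquad \mathrm{KL}(\varphi\|\psi)\le\frac{B\rho^2}{Dh^2},\qquad |w^\psi_l-w_l|\le\frac{B\rho h}{D}\,w_l\quad\text{for all }w,l. \tag{2}$$

*Proof.* Put $a=x_1-x_2$, $b=y_n-y_{n-1}$, and $t=y_n-x_1$. The affine change of variables from $\xi$ to $(x_1,a,b,t,x_3,\dots,x_{n-2})$ preserves volume. Let $\mathcal B$ be the box
$$0<x_1<1,\quad |a|,|b|<h,\quad \lambda_2+\tfrac D3<t<\lambda_{n-1}-\tfrac D3,\quad -D-1<x_l<-D\ \ (3\le l\le n-2).$$
It has volume $4Dh^2/3$. It lies in a cube $\|\xi\|_\infty\le R$ on which $\varphi\ge c_0>0$, with $R$ and $c_0$ depending only on $n,\eta$. Set $B=\max\{96/c_0,\ 48ne^{2R}\}$.

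On $\mathcal B$ we have
$$x_{n-1},\,x_n<x_1+t+h-\lambda_{n-1}<x_1,\qquad y_1,\,y_2<y_n-t+h+\lambda_2<y_n .$$
The remaining labels have $x_l<0<x_1$ and $y_l<\lambda_2<y_n$. So $G_p$ is $1$ or $2$ according as $a$ is positive or negative, and $G_q$ is $n$ or $n-1$ according as $b$ is positive or negative. Define
$$\psi=\varphi+\alpha H,\qquad H=\mathbf 1_{\mathcal B}\,\mathrm{sign}(ab),\qquad \alpha=\frac{6\rho}{Dh^2}\le\frac3B\le\frac{c_0}2 .$$
This is a density with unchanged target marginals. The cell $S_{1n}$ gains mass $\alpha Dh^2/3=2\rho$. From $\log s\le s-1$,
$$\mathrm{KL}(\varphi\|\psi)\le\int\frac{(\varphi-\psi)^2}{\psi}\le\frac{2\alpha^2}{c_0}\cdot\frac{4Dh^2}{3}=\frac{96\rho^2}{c_0Dh^2}.$$

It remains to bound $w^\psi_l-w_l=\alpha\int H\,\mathbf 1\{G_w=l\}$. Suppose first that $l\le n-2$. The reflection $b\mapsto-b$ preserves $\mathcal B$, reverses the sign of $H$, and moves only $\xi_{n-1}$, by less than $2h$. Contributions from reflected points therefore cancel unless the scores $\xi_l+\log w_l$ and $\xi_{n-1}+\log w_{n-1}$ are finite and within $2h$ of each other.

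With the other box coordinates fixed, this condition confines $t$ to an interval of length $4h$. The uncancelled set thus has volume at most $16h^3$, and $l$ wins on half of it. For $l\ge n-1$, argue in the same way with $a\mapsto-a$, which moves only $\xi_2$. In both cases,
$$|w^\psi_l-w_l|\le8\alpha h^3=48\rho h/D .$$
Finally, $w^\psi_l=w_l$ unless $l$ wins somewhere on $\mathcal B$. Comparing with a label of weight at least $1/n$ shows that this requires $w_l\ge e^{-2R}/n$. The last bound in (2) follows. □

*Proof of Theorem 3.1(b).* First apply Lemma A.2 with $\psi=\varphi$ and $\beta=3\rho/\eta^2\le1$. Since $p\ne q$, the second branch answers the two targets independently. It contributes probability at least $\beta p_nq_1/2>\rho$ to the outcome $(n,1)$, whereas $g_{n1}=0$. Lemma A.1 gives
$$\mathbb E_GT\ge\frac{\eta^2}{12}\,\rho^{-1}\log(1/\delta).$$
This suffices when $D<2B\rho^{1/3}$, because then $D\rho^{-4/3}<2B\rho^{-1}$.

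Otherwise take $\psi$ from Lemma A.3 with $h=\rho^{1/3}$, and repair it with $\beta=B\rho^{4/3}/D\le\rho/2$. The outcome $(1,n)$ then has probability at least $g_{1n}+2\rho-\beta$, so $d(F)>\rho$. The divergence is at most $2\beta$, and Lemma A.1 gives
$$\mathbb E_GT\ge\frac{1}{8B}\,D\rho^{-4/3}\log(1/\delta).$$
Averaging the two bounds completes the proof. □

### A.3 Cells as averages of staircases

A *comparison* is a condition $\xi_l-\xi_{l'}>c$ with $l\ne l'$ and $c\in\mathbb R$. Any set
$$\{\xi_l-\xi_{l'}>c_{l'}\ \text{ for all }l'\ne l\} \tag{3}$$
is an $l$-orthant, as one sees by taking $w_{l'}/w_l=e^{c_{l'}}$. Conversely, every $l$-orthant has this form.

Say that a function $f$ has *mass at most $m$* if
$$f(\xi)=\int\mathbf 1\{G_w(\xi)=l\}\,\nu(dw,dl) \tag{4}$$
for a signed measure $\nu$ such that $|\nu|$ has total mass at most $m$. Mass bounds add under sums and differences, and they are preserved by averaging.

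**Lemma A.4 (Orthants and a corner).** *Fix a cell $S_{ij}$ and $h>0$, and put $m=12n+6D/h$. Let $u,v$ be independent and uniform on $(0,h)$. There are a function $f$ of mass at most $m$ and sets $K(u,v)$, each determined by $O(n^2)$ comparisons, such that*
$$\mathbf 1_{S_{ij}}=f+\mathbb E_{u,v}\mathbf 1_{K(u,v)},\qquad \Pr_G\{\xi\in K(u,v)\}\le n^2Dh^2. \tag{5}$$

*Proof.* For $i>j$ the cell is null. For $i=j$ it is an intersection of two $i$-orthants, hence an orthant by (3). In these cases take $K$ empty.

*Slices.* Let $i<j$ and $t=y_j-x_i$. By (1), the cell splits into slices on which $t\in I_k=(\lambda_k,\lambda_{k+1})$, for $i\le k<j$. Fix $k$ and put
$$a=x_i-\max_{l\le k,\ l\ne i}x_l,\qquad b=y_j-\max_{l>k,\ l\ne j}y_l,\qquad S(u,v)=\{a>u,\ b>v,\ t\in I_k\},$$
with $\max\emptyset=-\infty$. The slice is contained in $S(0,0)$. It equals $S(0,0)$, because on that set
$$x_l\le y_j-\lambda_{k+1}<x_i\quad(l>k),\qquad y_l\le x_i+\lambda_k<y_j\quad(l\le k).$$

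Since $a+t=y_j-\max_{l\le k,\,l\ne i}x_l$, constant lower bounds on $a+t$, $b$, and $t$ compare $\xi_j$ with each other coordinate. They therefore define a $j$-orthant. Subtracting two such orthants shows that, for every constant $c$ and bounded interval $J$,
$$\mathbf 1\{a+t>c,\ b>v,\ t\in J\}\ \text{ has mass at most }2. \tag{6}$$
The same statement holds for $i$-orthants, with $(b,a,-t)$ in place of $(a,b,t)$.

If $k=1$, then $a=+\infty$. If $k=n-1$, then $b=+\infty$. In either case the slice itself has mass at most 2, and it needs no corner.

*Staircases.* For $2\le k\le n-2$, inclusion–exclusion gives
$$\mathbf 1_{S(0,0)}=\mathbf 1_{S(u,0)}+\mathbf 1_{S(0,v)}-\mathbf 1_{S(u,v)}+\mathbf 1\{0<a\le u,\ 0<b\le v,\ t\in I_k\}. \tag{7}$$
Let $\theta$ be uniform on $(0,h)$, and let $\lceil t\rceil_\theta$ be the first point of the grid $\theta+h\mathbb Z$ above $t$. For every fixed $t$, the difference $\lceil t\rceil_\theta-t$ has the same law as $u$. Hence, for every fixed $v\ge0$,
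$$\mathbb E_u\mathbf 1_{S(u,v)}=\mathbb E_\theta\,\mathbf 1\{a+t>\lceil t\rceil_\theta,\ b>v,\ t\in I_k\}.$$
The grid cuts $I_k$ into at most $|I_k|/h+2$ intervals on which $\lceil t\rceil_\theta$ is constant. By (6), this average has mass at most $2|I_k|/h+4$. By symmetry, so does $\mathbb E_v\mathbf 1_{S(0,v)}$.

Thus the first three terms of (7), averaged over $u$ and $v$, have total mass at most $6|I_k|/h+12$. The interior gaps have total length at most $D$. Summing over all slices gives $f$ with mass at most $m$.

*The corner.* Let $K(u,v)$ be the disjoint union, over the interior slices, of the last sets in (7). On the $k$th set there are rivals $l\le k<l'$, distinct from $i$ and $j$, with $x_i-x_l$ and $y_j-y_{l'}$ in $(0,h)$. For a fixed pair of rivals, integrate out $\xi_l$, then $\xi_{l'}$, then $\xi_j$. Each has density at most one, so the probability is at most $h\cdot h\cdot|I_k|$. Sum over rivals and slices. □

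### A.4 Bisection with early stopping

For $l<n$, put $z_l=E_l/(E_l+E_n)$. Each $z_l$ is uniform on $(0,1)$, and
$$\xi_l-\xi_n=\log\frac{1-z_l}{z_l}. \tag{8}$$
The sets and functions in Lemma A.4 depend only on differences of coordinates. We may therefore use (8) to identify points of $(0,1)^{n-1}$ with noise vectors.

At the input with weight $s$ on $l$ and $1-s$ on $n$, the reference answers $l$ when $z_l<s$ and $n$ when $z_l>s$. Start with the interval $(0,1)$ for each $l<n$. One *stage* makes this query for each $l<n$, with $s$ the midpoint of its current interval. It keeps the lower half if the answer is $l$, and the upper half otherwise.

For **any** sampler and seed, the stages define nested open cubes $\mathcal Q_0\supset\mathcal Q_1\supset\cdots$, where $\mathcal Q_k$ has side $2^{-k}$. Under the reference, they almost surely contain the true $z$. A comparison is *settled* once its truth value is constant on the current cube.

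**Lemma A.5 (Settling time).** *Under the reference, any fixed comparison is settled after $O(n)$ stages in expectation, uniformly in its threshold.*

*Proof.* Put $r=2^{-k/2}$. Except with probability $4nr$, every $z_l$ lies in $[2r,1-2r]$. In that case $\mathcal Q_k$, which has side $r^2$, lies in $[r,1-r]^{n-1}$. There the derivative of (8) is at most $2/r$ in absolute value. So each difference $\xi_l-\xi_{l'}$ varies by at most $4r$ on $\mathcal Q_k$.

The comparison is then settled unless the true difference is within $4r$ of the threshold, which has probability at most $8r$. It is therefore unsettled after $k$ stages with probability at most $(4n+8)2^{-k/2}$. Sum over $k$. □

### A.5 The spot-check test and its call cap

**Proposition A.6 (Testing one cell).** *Fix full-support targets, a cell $S_{ij}$, $h>0$, and $0<\epsilon\le1$. Put $m=12n+6D/h$. There is a test that always makes at most*
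$$O_n\big(m/\epsilon+Dh^2/\epsilon^2\big)$$
*calls, all in a fixed finite set of full-support inputs. It accepts the reference with probability at least $3/4$. If a sampler has marginal error at most $\epsilon/(2m)$ and*
$$|\Pr_F\{X_p=i,X_q=j\}-g_{ij}|>4\epsilon,$$
*then the test accepts it with probability at most $1/4$.*

*Proof.* We first allow arbitrary inputs and round them at the end. Take $f$, $\nu$, and $K$ from Lemma A.4, and put $\kappa=\mathbb E_{u,v}\Pr_G\{\xi\in K(u,v)\}$. Let $\pi$ be the $w$-marginal of $|\nu|$, normalized to a probability measure. If $\nu=0$, let $\pi$ be the point mass at $p$.

**The test.** Perform $N=\lceil20(m/\epsilon+n^2Dh^2/\epsilon^2)\rceil$ independent rounds of the following form.

1. Open a seed. Independently draw $w\sim\pi$ and uniform $u,v\in(0,h)$. Query $X_p,X_q,X_w$.
2. Run bisection until the $O(n^2)$ comparisons determining $G_p,G_q,G_w$, and $\mathbf 1_{K(u,v)}$ are settled.
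3. Record a *fault* if the settled values of $(G_p,G_q,G_w)$ differ from $(X_p,X_q,X_w)$. Record a *hit* if the settled value of $\mathbf 1_{K(u,v)}$ is one.

Accept if there are no faults and the fraction of hits is within $\epsilon$ of $\kappa$. By Lemma A.5, the expected number of calls in a reference round is at most some integer $C'_n$. Stop and reject if the test is about to exceed $M=20C_n'N$ calls.

**The reference.** Without the cap, the settled values are almost surely the true ones. So there are no faults, and the number of hits is binomial with parameters $N,\kappa$. By Chebyshev's inequality, the hit condition fails with probability at most $\kappa/(N\epsilon^2)\le1/20$. By Markov's inequality, the cap is exceeded with probability at most $1/20$. The test thus accepts with probability at least $9/10$.

**Other samplers.** Let $F$ have marginal error at most $\epsilon/m$, and suppose it is accepted with probability greater than $1/4$. For the analysis only, attach to each seed a uniformly random point of its cube $\mathcal Q_M$, and let $\hat\xi$ be the corresponding noise vector. This point has a density, so the identity in (5) holds at $\hat\xi$ almost surely. The seed and $\hat\xi$ are jointly independent of $(w,u,v)$.

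No round passes stage $M$, and the cubes are nested. Every settled value is therefore the value at $\hat\xi$. Define faults and hits using $\hat\xi$ in all $N$ rounds, whether or not the test completes them. These rounds are independent and identically distributed, and they agree with the recorded ones whenever the test accepts. Let $\gamma$ and $\hat\kappa$ be their fault and hit probabilities.

Acceptance requires no faults, so $(1-\gamma)^N>1/4$. Hence $\gamma<2/N\le\epsilon/(10m)$.

Next, $\Delta=|\hat\kappa-\kappa|$ is at most $2\epsilon$. Otherwise acceptance would require the hit fraction to differ from its mean by more than $\Delta/2$. By Chebyshev's inequality, this has probability at most
$$\frac{4(\kappa+\Delta)}{N\Delta^2}\le\frac{\kappa}{N\epsilon^2}+\frac2{N\epsilon}<\frac14 .$$

For every fixed $w$ and $l$, the marginal promise gives
$$|\Pr\{G_w(\hat\xi)=l\}-w_l|\le\Pr\{G_w(\hat\xi)\ne X_w\}+\epsilon/m .$$
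The $\pi$-average of the probability on the right is at most $\gamma$. Integrating against $|\nu|$ and using (4) gives $|\mathbb Ef(\hat\xi)-\mathbb E_Gf(\xi)|\le m\gamma+\epsilon$. Also, $(X_p,X_q)$ differs from $(G_p(\hat\xi),G_q(\hat\xi))$ with probability at most $\gamma$. Applying (5) to both $\hat\xi$ and $\xi$ yields
$$|\Pr_F\{X_p=i,X_q=j\}-g_{ij}|\le\gamma+(m\gamma+\epsilon)+2\epsilon<4\epsilon .$$

**A finite full-support pool.** For $0<\zeta\le\epsilon/(2m)$, choose a measurable map $w\mapsto[w]$ into a finite set of full-support inputs, with $[p]=p$, $[q]=q$, and $\mathrm{TV}([w],w)\le\zeta$. Run the same test, but submit $[w]$ whenever it asks for $w$. This is the unrounded test applied to the sampler $w\mapsto X_{[w]}$. If $F$ has marginal error at most $\epsilon/(2m)$, that sampler has marginal error at most $\epsilon/m$ and the same target law. The preceding argument therefore applies, and the cap is unchanged.

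Given its coins, the unrounded test can ask only countably many inputs. Under the reference, each of its at most $M$ queries thus has a unique maximizer of $w_le^{\xi_l}$ almost surely. A unique maximizer persists under small changes of $w$. Along a sequence $\zeta\to0$, the rounded and unrounded runs therefore almost surely coincide eventually. By bounded convergence, some fixed $\zeta$ gives reference acceptance probability at least $3/4$. □

*Proof of Theorem 3.1(a).* Take $\epsilon=\rho/(2n^2)$ and $h=\rho^{1/3}$. For each of the $n^2$ cells, repeat its test independently $k=\lceil8\log(n^2/\delta)\rceil$ times. Report ρ if every cell has a strict majority of acceptances, and report 1 otherwise.

By Hoeffding's (1963) inequality, if $k$ independent trials each succeed with probability at least $3/4$, then at most half succeed with probability at most $e^{-k/8}\le\delta/n^2$. A union bound gives reference completeness.

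If $d(F)\le\rho$, both reports are valid. If $d(F)>\rho$, some cell probability is wrong by more than $2\rho/n^2=4\epsilon$, so the report ρ has probability at most δ. This proves honesty.

The total number of calls is always at most
$$O_n\Big(\log(1/\delta)\Big[\frac{1+D/h}{\rho}+\frac{Dh^2}{\rho^2}\Big]\Big), \tag{9}$$
which is $O_n(\Psi)$. □

### A.6 Small known marginal tolerance

*Proof of Theorem 4.1.* For the upper bound, use the same certificate with $h=\max\{\rho^{1/3},\,48n^2D\tau/\rho\}$. Then $m\tau=12n\tau+6D\tau/h\le\epsilon/2$, so Proposition A.6 applies to every allowed sampler. Substituting $h$ in (9) gives the stated order.

For the lower bound, exact samplers are allowed, so Theorem 3.1(b) supplies the first two terms. Put $h=D\tau/(B\rho)\le D/3$. If $D<2B\rho^{1/3}$, the third term is at most $8B^3\rho^{-1}$. If $h<\rho^{1/3}$, it is at most $B^2D\rho^{-4/3}$.

In the remaining case, use the race with noise density $\psi$ from Lemma A.3, without repair. It has exact target marginals. By (2), its marginal error is at most τ, its target distance is at least $2\rho$, and $\mathrm{KL}(\varphi\|\psi)\le B^3\rho^4/(D^3\tau^2)$. Lemma A.1 supplies the third term. □
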